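\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Fictitious-Play Convergence\\ in the Honeypot Signaling Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Honeypots protect Cyber--Physical Systems (CPSs) by imitating working nodes. Xu, Chen, Wang, Cheng and Hu describe them by a signaling game in which a normal node shows high liveness with a fixed probability $\gamma\in(0,1)$. Their main theorem says that, for all but one value of $\gamma$, fictitious play converges to the unique equilibrium at a slightly perturbed optimal honeypot ratio. Its proof rests on Berger's theorem for nondegenerate $2\times n$ games. Under the same payoff assumptions, we give a direct proof from one identity, one telescoping sum and a count of switches. It holds for every $\gamma\in(0,1)$, every tie-breaking rule and every ratio except the two at which the equilibrium is not unique, and it gives the rate $O(t^{-1/2})$. The equilibria and the optimal ratio are rederived along the way. For the same parameters, a separate argument proves almost-sure convergence of the sampled algorithm, in which only realized signals and actions are observed.
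\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{T}{he} defender of a Cyber--Physical System (CPS) can make intrusion risky by hiding decoys, called honeypots, among its working nodes~\cite{spitzner}. An attacker then has to judge each node by its visible behavior. Signaling games are a standard model for this kind of deception~\cite{pawlick}.

Xu et al.~\cite{xu} take liveness as the signal and let only the honeypots choose it. They find all equilibria and the honeypot ratio that is best for the defender. Their main result \cite[Theorem~4]{xu} is that fictitious play, in which each player replies optimally to the other's past frequencies~\cite{brown}, reaches the unique equilibrium once this ratio is slightly perturbed. They tabulate a $2\times4$ normal form, argue that it is nondegenerate when one value of $\gamma$ is excluded, and invoke Berger's theorem~\cite{berger}. All of the dynamics lies in that theorem, which is proved geometrically in continuous time and then transferred to discrete time. Liang et al.~\cite{liang} recently gave another geometric proof of it under stronger assumptions.

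A second line of work concerns zero-sum games. Robinson~\cite{robinson} proved convergence by induction on the size of the game, and Harris~\cite{harris} used the duality gap as a Lyapunov function in continuous time. Rates of order $t^{-1/2}$ are known for gradient descent in $2\times2$ games~\cite{bailey} and, under conditions on ties or initialization, for fictitious play in diagonal~\cite{alw} and rock--paper--scissors games~\cite{lpsw}. These three papers show that an energy grows by a bounded amount in each phase of play and that phases of high energy are long. General zero-sum games can be much slower~\cite{slow}.

We borrow this energy and this scheme. They apply because rescaling the payoff differences gives the honeypot game the best replies of a zero-sum game, in the spirit of~\cite{moulin}. What shortens the argument is that we cut time only when the honeypot changes its signal. The attacker's changes in between telescope, so neither the order of the phases nor the ties need to be examined. The contributions are the following.
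\begin{enumerate}
\item The equilibria and the optimal ratio of \cite[Theorems~1--3]{xu} are read off from three affine functions.
\item The convergence theorem \cite[Theorem~4]{xu} is proved by finite sums (Theorem~\ref{thm:fp}). No convergence theorem, nondegeneracy check or continuous-time limit is used. The proof covers all $\gamma\in(0,1)$ and all ratios with a unique equilibrium, and it gives a rate.
\item The proof in~\cite{xu} concerns fictitious play in the normal form, whereas Algorithm~1 there is a random process with partial observations. We prove that this process converges almost surely for the same parameters (Theorem~\ref{thm:sampled}). This supplement has a longer proof, gives no rate, and is not needed for Theorem~\ref{thm:fp}.
\end{enumerate}

Section~\ref{sec2} recalls the model. Sections~\ref{sec3} and~\ref{sec4} treat the equilibria and the optimal defense. Section~\ref{sec5} contains the convergence proof, Section~\ref{sec6} an example, and Section~\ref{sec7} closing comments. The Appendix treats the sampled algorithm.

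\section{Signaling Game Model}\label{sec2}

The model and its assumptions are those of~\cite{xu}.

\subsection{Types, Messages, Actions, and Beliefs}

A node is a honeypot with probability $p\in(0,1)$ and is normal otherwise. It sends the signal $H$ or $L$ (high or low liveness). A normal node sends $H$ with a fixed probability $\gamma\in(0,1)$, and a honeypot does so with a probability $x$ chosen by the defender. The attacker attacks with probability $y$ after $H$ and $z$ after $L$. A strategy profile is thus a point $\sigma=(x,y,z)\in[0,1]^3$. Both signals have positive probability, so Bayes' rule fixes the attacker's beliefs that the node is a honeypot:
\begin{equation}\label{eq:belief}
\begin{aligned}
\mu_H&=\frac{px}{px+(1-p)\gamma},\\
\mu_L&=\frac{p(1-x)}{p(1-x)+(1-p)(1-\gamma)}.
\end{aligned}
\end{equation}

\subsection{Utility Functions}

Table~\ref{tab:pay} lists the utilities. The parameters are positive, with $h>1$, $\alpha>\beta$, $g\alpha>c_a$ and $f\alpha>\alpha+c_d$.

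\begin{table}[h]
\centering
\caption{Utilities (defender, attacker)}\label{tab:pay}
\begin{tabular}{@{}lcc@{}}
\toprule
Type, signal & Attack & No attack\\
\midrule
Honeypot, $H$ & $(f\alpha-\beta-c_d,\,-f\alpha-c_a)$ & $(-\beta-c_d,\,0)$\\
Honeypot, $L$ & $(\alpha-\beta,\,-\alpha-c_a)$ & $(-\beta,\,0)$\\
Normal, $H$ & $(-hg\alpha,\,hg\alpha-c_a)$ & $(0,0)$\\
Normal, $L$ & $(-g\alpha,\,g\alpha-c_a)$ & $(0,0)$\\
\bottomrule
\end{tabular}
\end{table}

Put $c=c_d/\alpha$, so that $0<c<f-1$. Let $\rho=p/(1-p)$ and
\begin{gather*}
\rho_1=\gamma\,\frac{hg\alpha-c_a}{f\alpha+c_a},\qquad
\rho_2=\rho_1+(1-\gamma)\frac{g\alpha-c_a}{\alpha+c_a},\\
p_i=\frac{\rho_i}{1+\rho_i},\qquad
F_1=\frac{\rho_1}{\rho},\qquad
F_2=1-\frac{\rho_2-\rho_1}{\rho}.
\end{gather*}
Then $F_1>0$ and $F_2<1$. Moreover, $F_1-1$ has the sign of $p_1-p$, and $F_1-F_2$ has the sign of $p_2-p$.

\subsection{Equilibrium Concept}

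\begin{Definition}
A profile $(x,y,z)$ is a $\gamma$-perfect Bayesian Nash equilibrium ($\gamma$-PBNE) if $x$ is optimal for the honeypot against $(y,z)$, and $y$ and $z$ are optimal for the attacker under the beliefs~\eqref{eq:belief}.
\end{Definition}

By Table~\ref{tab:pay}, the honeypot gains $\alpha(fy-z-c)$ by sending $H$ instead of $L$. The expected utility of the attacker is
\[
p(f\alpha+c_a)(F_1-x)\,y+p(\alpha+c_a)(x-F_2)\,z ,
\]
where each term is the probability of a signal times the conditional utility after it. Define
\begin{equation}\label{eq:G}
G(x,y,z)=\bigl(fy-z-c,\ f(F_1-x),\ x-F_2\bigr).
\end{equation}
In the signaling game and in its normal form alike, a profile $s$ is then a best reply to $\sigma$ exactly when its $i$th coordinate is $1$ if $G_i(\sigma)>0$ and $0$ if $G_i(\sigma)<0$. Equivalently, $s$ maximizes $\ip{s}{G(\sigma)}$ over $[0,1]^3$. A $\gamma$-PBNE is a best reply to itself. Note that
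\begin{equation}\label{eq:sign}
G_1>0\ \text{ if } y=1,\qquad G_1<0\ \text{ if } y=0 .
\end{equation}

\section{Equilibrium Analysis}\label{sec3}

\begin{Theorem}[{cf.\ \cite[Theorems 1 and 2]{xu}}]\label{thm:eq}
The $\gamma$-PBNEs are
\begin{enumerate}
\item[(i)] $(1,1,1)$, if $p<p_1$;
\item[(ii)] $(F_1,(c+1)/f,1)$, if $p_1<p<p_2$;
\item[(iii)] $(F_1,c/f,0)$, if $p>p_2$;
\item[(iv)] $(1,y,1)$ with $(c+1)/f\le y\le1$, if $p=p_1$;
\item[(v)] $(F_1,(c+z)/f,z)$ with $0\le z\le1$, if $p=p_2$.
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
By \eqref{eq:sign}, $x>F_1$ forces $y=0$ and then $x=0$, which is absurd, while $x<F_1$ forces $y=1$ and then $x=1$. Hence $x=\min\{1,F_1\}$. Now $x-F_2$ has the sign of $p_2-p$, which gives the stated values of $z$. The remaining best-reply conditions are $y=1$ if $F_1>1$, $G_1\ge0$ if $F_1=1$, and $G_1=0$ if $F_1<1$.
\end{IEEEproof}

For $p\notin\{p_1,p_2\}$ we write $\sigma^*=(x^*,y^*,z^*)$ for the unique equilibrium.

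\section{Optimal Defense Strategy}\label{sec4}

A network with $N$ normal nodes has $\rho N$ honeypots; as in~\cite{xu}, rounding is ignored.

\begin{Definition}[Network average utility]
$\overline U_{net}$ is the expected utility of a normal node plus $\rho$ times that of a honeypot.
\end{Definition}

\begin{Theorem}[{cf.\ \cite[Theorem 3]{xu}}]\label{thm:opt}
The maximum of $\overline U_{net}$ over all $p$ and all $\gamma$-PBNEs is the largest of
\begin{align*}
U_1^*&=\rho_1(f\alpha-c_d-\beta)-g\alpha(h\gamma+1-\gamma),\\
U_2^*&=\rho_2(\alpha-\beta)-g\alpha\bigl(h\gamma(c+1)/f+1-\gamma\bigr),\\
U_3^*&=-\rho_2\beta-g\alpha h\gamma c/f .
\end{align*}
If $U_j^*$ is largest, it is attained at $p^*=p_1$, $x=1$ for $j=1$, and at $p^*=p_2$, $x=\rho_1/\rho_2$ for $j=2,3$. For small $\delta>0$, the unique equilibrium at $p^*-\delta$ (if $j=1,2$) or $p^*+\delta$ (if $j=3$) has utility $U_j^*-O(\delta)$.
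\end{Theorem}

\begin{IEEEproof}
Every equilibrium has $x>0$, so the honeypot earns the utility of the signal $H$. Thus
\[
\overline U_{net}=\rho(f\alpha y-c_d-\beta)-g\alpha\bigl(h\gamma y+(1-\gamma)z\bigr).
\]
In regimes (i), (ii), (iii) this is affine in $\rho$, with slopes $f\alpha-c_d-\beta>0$, $\alpha-\beta>0$ and $-\beta<0$. The three suprema are therefore the limits at $\rho_1,\rho_2,\rho_2$, namely $U_1^*,U_2^*,U_3^*$. On the segments (iv) and (v) the utility is affine, and their endpoints are the limits of the adjacent regimes. So the segments attain these values and contribute no larger maximum.
\end{IEEEproof}

\section{Fictitious Play Learning for the Signaling Game}\label{sec5}

\subsection{Fictitious Play Learning}

A pure profile of the normal form is a vertex $s=(b,u,v)\in\{0,1\}^3$. Here $b=1$ means that the honeypot sends $H$, while $u=1$ and $v=1$ mean an attack after $H$ and after $L$.

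\begin{Definition}[Fictitious play]\label{def:fp}
Let $s_0\in[0,1]^3$ be arbitrary. For $t\ge1$ put
\[
\sigma_t=(x_t,y_t,z_t)=\frac1t\sum_{k=0}^{t-1}s_k ,
\]
and let $s_t=(b_t,u_t,v_t)$ be any pure best reply to $\sigma_t$. The sequence $(\sigma_t)$ is a fictitious-play path.
\end{Definition}

This is the process of \cite[Definition~4]{xu}, to which Berger's theorem is applied there. The simulations in that paper use the following variant.

\begin{Definition}[{Sampled play, \cite[Algorithm 1]{xu}}]\label{def:sampled}
In each round a new node is drawn independently. After $k$ rounds, let $n_k$ count the signals $H$, let $\hat x_k=(n_k/k-(1-p)\gamma)/p$, and let $\hat y_k,\hat z_k$ be the fractions of signals $H,L$ that were attacked (arbitrary until defined). Put $\hat\sigma_k=(\hat x_k,\hat y_k,\hat z_k)$. In round $k$ a normal node sends $H$ with probability $\gamma$, and a honeypot follows the sign of $G_1(\hat\sigma_{k-1})$. The attacker follows the sign of $F_1-\hat x_k$ after $H$ and of $\hat x_k-F_2$ after $L$, as prescribed by \eqref{eq:belief} with $x=\hat x_k$. Ties are broken by any nonanticipating rule.
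\end{Definition}

\subsection{Convergence Analysis}

\begin{Theorem}[Convergence of fictitious play]\label{thm:fp}
Let $\gamma\in(0,1)$ and $p\in(0,1)\setminus\{p_1,p_2\}$. Every fictitious-play path satisfies
\[
\|\sigma_t-\sigma^*\|=O(t^{-1/2}).
\]
In particular, if $p^*$ is an optimal ratio and $\delta>0$ is small enough, every path at $p=p^*\pm\delta$ converges to the unique equilibrium.
\end{Theorem}

\begin{IEEEproof}
If $p<p_1$, then $F_1>1$, so $u_t=1$ for all $t\ge1$ and $y_t\to1$. Hence eventually $b_t=1$ by \eqref{eq:sign}. Then $x_t\to1>F_2$, so eventually $v_t=1$. The error is $O(1/t)$.

Let $p>p_1$. Then $x^*=F_1$ and $y^*$ lie in $(0,1)$. For $s=(b,u,v)$ we have $G_1(s)=f(u-y^*)-(v-z^*)$, and therefore
\begin{equation}\label{eq:skew}
\ip{s-\sigma^*}{G(s)}=(v-z^*)(F_1-F_2)\le0 .
\end{equation}
Let $K$ be the maximum of $\|G\|_1$ on $[0,1]^3$, and define
\[
S_t=(W_t,X_t,Y_t)=tG(\sigma_t),\qquad E_t=\ip{s_t-\sigma^*}{S_t}.
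\]
Since $G$ is affine, $S_{t+1}=S_t+G(s_t)$. Call $r\ge2$ a \emph{switch} if $b_r\ne b_{r-1}$.

\textbf{Step 1}: \emph{If $b_r=\dots=b_{t-1}$ with $1\le r<t$, then $E_t\le E_r+K$.}

As $s_k$ maximizes $\ip{\cdot}{S_k}$, \eqref{eq:skew} gives
\begin{align*}
E_{k+1}&=\ip{s_{k+1}-\sigma^*}{S_k}+\ip{s_{k+1}-\sigma^*}{G(s_k)}\\
&\le E_k+\ip{s_{k+1}-s_k}{G(s_k)} .
\end{align*}
Sum over $r\le k<t$. The first coordinate contributes only at $k=t-1$. The other two telescope, because $G_2(s_k)$ and $G_3(s_k)$ depend only on $b_k$. Thus $E_t-E_r\le\ip{s_t-s_r}{G(s_{t-1})}\le K$.

\textbf{Step 2}: \emph{If $r<r'$ are consecutive switches, then $E_r\le2K(r'-r)$.}

At a switch $r$ from $0$ to $1$ we have $W_{r-1}\le0\le W_r$, so $G_1(s_{r-1})\ge0$, and $u_{r-1}=1$ by \eqref{eq:sign}. Likewise $u_{r-1}=0$ at a switch from $1$ to $0$. Hence $s_{r-1}$ and $s_{r'-1}$ differ in both $b$ and $u$. So both $W$ and $X$ reach or cross zero during $[r-1,r'-1]$, and $|W_r|+|X_r|\le K(r'-r)$. Since $Y_r=r(F_1-F_2)-X_r/f$, the inequality in \eqref{eq:skew} gives $(v_r-z^*)Y_r\le|X_r|$. Therefore $E_r\le|W_r|+2|X_r|\le2K(r'-r)$.

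\textbf{Step 3}: \emph{$E_t\le5K\sqrt t$ for all $t\ge1$.}

Take the last pair of consecutive switches $r<r'\le t$ with $r'-r\le\sqrt t$, or take $r=1$ if there is none. Then $E_r\le2K\sqrt t$, by Step~2 or because $E_1\le K$. The switches cut $[r,t]$ into at most $\sqrt t+2$ pieces, since all but the first and the last are longer than $\sqrt t$. By Step~1, each piece adds at most $K$.

\textbf{Step 4}: \emph{Conclusion.}

The three terms of the inner product $E_t$ are nonnegative because $s_t$ is a best reply. With $m=\min\{x^*,1-x^*,y^*,1-y^*\}>0$, the first two give $m(|W_t|+|X_t|)\le E_t$. Dividing by $t$,
\begin{equation}\label{eq:rate}
|fy_t-z_t-c|+f|x_t-F_1|\le\frac{5K}{m\sqrt t}.
\end{equation}
As $F_1\ne F_2$, eventually $x_t-F_2$ has the sign of $F_1-F_2$, and then $v_t=z^*$. So $z_t-z^*=O(1/t)$, and \eqref{eq:rate} gives the rate for $x_t$ and $y_t$.
\end{IEEEproof}

Since $v_t$ is eventually constant, the frequencies of the attacker's four pure plans converge too. By continuity, so do the beliefs \eqref{eq:belief} and $\overline U_{net}$. If the sign of the perturbation is chosen as in Theorem~\ref{thm:opt}, the limiting utility is within $O(\delta)$ of the optimum.

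\begin{Remark}
Theorem~4 of~\cite{xu} assumes $\gamma\ne(g\alpha-c_a)/((h+1)g\alpha-2c_a)$, which is not needed here. The range $0<\gamma<1$ is that of the equilibrium theorems of~\cite{xu}. The proof above also applies unchanged to $\gamma=1$, $p>p_1$. In the other endpoint cases one signal is never sent in equilibrium, and the equilibrium is not unique.
\end{Remark}

In sampled play, $\hat y_k$ and $\hat z_k$ are updated at different speeds, which depend on the honeypot's current signal. That process is therefore not a path in the sense of Definition~\ref{def:fp}, but it has the same limit.

\begin{Theorem}[Convergence of sampled play]\label{thm:sampled}
Let $\gamma\in(0,1)$ and $p\in(0,1)\setminus\{p_1,p_2\}$. Then $\hat\sigma_k\to\sigma^*$ almost surely.
\end{Theorem}

\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

\section{Illustrative Example}\label{sec6}

Take the parameters of~\cite{xu}: $\alpha=c_a=f=10$, $\beta=5$, $c_d=80$ and $g=h=2$. The value excluded there is $\gamma=1/4$. For this value, $\rho_1=3/44$, $\rho_2=39/88$ and
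\[
(U_1^*,U_2^*,U_3^*)\approx(-23.98,\,-21.78,\,-10.22).
\]
So the defender should choose $p$ slightly above $p_2=39/127$. At $p=1/3$, for instance, every fictitious-play path converges to $(3/22,\,4/5,\,0)$, and sampled play does so almost surely. The limiting network average utility is $-10.5$.

\section{Conclusion}\label{sec7}

Two facts explain the convergence of fictitious play in the honeypot game. The energy $E_t$ grows by a bounded amount while the honeypot keeps its signal, and two switches can be close together only when the energy is small. Together they give the rate $O(t^{-1/2})$ at every ratio other than $p_1$ and $p_2$. We leave open a rate for sampled play and the extension to more than two liveness levels.

\appendix[Proof of Theorem~\ref{thm:sampled}]

We pass to limits of the rescaled process, a standard device (see~\cite{harris,bhs}), and show that every limit is constant.

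\textbf{Step 1}: \emph{Limit paths.}

Let $b_k$ be the probability, given the earlier rounds, that a honeypot would send $H$ in round $k$. Put $\nu_H(b)=pb+(1-p)\gamma$ and $\nu_L=1-\nu_H$. On $[0,1]$ both take values in $[\kappa,1]$ for some $\kappa>0$. Averages of bounded martingale differences tend to zero almost surely, so
\[
n_k=\sum_{j\le k}\nu_H(b_j)+o(k)
\]
almost surely. Fix an outcome with this property.

Interpolate linearly the sums $\sum_{j\le k}b_j$ and the numbers of attacks after $H$ and after $L$. Rescale each such function $C$ to $C(\lambda t)/\lambda$. The rescaled functions are $1$-Lipschitz and vanish at $0$. By the Arzel\`a--Ascoli theorem, every sequence $\lambda\to\infty$ has a subsequence along which they converge locally uniformly. The set of limits is compact and invariant under rescaling.

In any time interval there are no more attacks after a signal than occurrences of it. So the three limits have derivatives $b$, $u\nu_H(b)$ and $v\nu_L(b)$ with measurable $b,u,v\in[0,1]$. Hence $\hat\sigma_{\lfloor\lambda t\rfloor}$ converges, locally uniformly in $t>0$, to the \emph{limit path} $\sigma(t)=(x,y,z)$ given by
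\begin{equation}\label{eq:fluid}
x=\frac1t\int_0^t b,\quad
y=\frac{\int_0^t u\,\nu_H(b)}{\int_0^t\nu_H(b)},\quad
z=\frac{\int_0^t v\,\nu_L(b)}{\int_0^t\nu_L(b)}.
\end{equation}
A strict sign of $G_i(\sigma(t))$ persists near $t$ for large $\lambda$. Thus $(b,u,v)$ is a best reply to $\sigma(t)$ for almost every $t$. It suffices to show that every limit path equals $\sigma^*$, since we may then take $\lambda=k$ and $t=1$.

If $p<p_1$, we get successively $u=1$, $b=1$ and $v=1$ almost everywhere, as required. Let $p>p_1$. From now on we use only \eqref{eq:fluid}, the best-reply property, $\nu_H,\nu_L\in[\kappa,1]$, $0<c<f-1$, $0<F_1<1$ and $F_1\ne F_2$. Replace each of $b,u,v,x,y,z,F_1,F_2$ by one minus itself, $c$ by $f-1-c$, and each $\nu(\cdot)$ by $\nu(1-\cdot)$. This turns $G$ into $-G$ and preserves those properties. So we may assume $F_2<F_1$, and then $\sigma^*=(F_1,y^*,1)$ with $y^*=(c+1)/f$.

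Write $(W,X,Y)=tG(\sigma(t))$ and $Z=\{t>0:W(t)=0\}$. On $Z$,
\begin{equation}\label{eq:Z}
y=(c+z)/f\in[c/f,\,y^*]\subset(0,1).
\end{equation}
A \emph{run} is a component of $(0,\infty)\setminus Z$. On a run, $b$ is constantly $0$ or $1$, $X$ and $Y$ are affine, and $x$ is monotone. No run extends to $0$ or $\infty$. Otherwise $x\to b$ and hence $y\to1-b$ at that end, and $W$ would have the wrong sign by \eqref{eq:sign}. In particular, $Z$ is unbounded.

Let $\bar u,\bar v$ be the time averages of $u,v$ on a run $(r,t)$. By \eqref{eq:fluid},
\begin{equation}\label{eq:mix}
y(t)=(1-\omega)y(r)+\omega\bar u,\qquad \kappa(1-r/t)\le\omega<1,
\end{equation}
and a relation of the same form holds for $z$ and $\bar v$. With \eqref{eq:Z}, this makes the six inequalities
\[
\begin{array}{lll}
y(t)\le y(r), & \bar u\le y(r), & \bar u\le y(t),\\
z(t)\le z(r), & \bar v\le z(r), & \bar v\le z(t)
\end{array}
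\]
equivalent. Call the run \emph{falling} if they hold.

\textbf{Step 2}: \emph{If $z(T)=1$, then $\sigma=\sigma^*$ on $(0,T]$.}

By \eqref{eq:fluid}, $z=1$ on $(0,T]$. There $W$ has the sign of $R=\int_0^t(u-y^*)\nu_H(b)$. Using positive and negative parts, define the Lipschitz functions
\begin{align*}
P&=(1-F_1)R^+/\nu_H(1)+F_1R^-/\nu_H(0),\\
Q&=\bigl((1-y^*)X^++y^*X^-\bigr)/f .
\end{align*}
Since $X'=f(F_1-b)$, the best-reply property gives
\[
P'=(b-F_1)(u-y^*)=-Q'
\]
almost everywhere. This includes the zero sets: almost everywhere on $\{R=0\}$ we have $R'=0$ and so $u=y^*$, and likewise $b=F_1$ on $\{X=0\}$. Hence $P+Q$ keeps its initial value $0$, and $R=X=0$.

\textbf{Step 3}: \emph{No falling run ends with $z<1$.}

Suppose that $(r,t)$ is such a run. Then $\bar u<1$ and $\bar v<1$. As $X$ is affine and nonconstant, $x>F_1$ somewhere on the run. So the affine function $Y$ is not identically zero, and $x<F_2$ somewhere on the run. By monotonicity, one of $x(r),x(t)$ is above $F_1$ and the other is below $F_2$. In particular, $z(r)<1$ by Step~2.

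Near $r$, the pair $(u,v)$ is constantly $(0,1)$ or $(1,0)$. There $y$ is strictly monotone and $z$ is weakly monotone in the opposite direction. So $r$ is isolated in $Z$ and ends a run $(q,r)$, whose averages we denote by $\bar u',\bar v'$.

On both runs, the average of $u$ is the fraction of time during which the affine function $X$ is positive. Given $X(r)\ne0$, this fraction is one and the same nondecreasing function of the value at the other endpoint. The same holds for $v$ and $Y$. If $X(q)\le X(t)$, we get $\bar u'\le\bar u\le y(r)$. Otherwise the identity $Y(\tau)=\tau(F_1-F_2)-X(\tau)/f$ gives $Y(q)<Y(t)$, so $\bar v'\le\bar v\le z(r)$. In both cases $(q,r)$ is again a falling run that ends with $z<1$.

Iterating gives adjacent falling runs $(t_{k+1},t_k)$, $k\ge0$, on each of which $x$ crosses $[F_2,F_1]$. Since $|x'(t)|\le1/t$, we have $t_{k+1}\le e^{F_2-F_1}t_k$. The monotone sequence $y(t_k)$ has a limit in $(0,1)$ by \eqref{eq:Z}. The weights in \eqref{eq:mix} stay away from $0$, so the averages $\bar u_k$ have the same limit. Now $\bar u_k/(1-\bar u_k)$ is the ratio of $|X|$ at the positive end of the $k$th run to $|X|$ at its negative end. Comparing adjacent runs yields
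\[
|X(t_{k+2})|/|X(t_k)|\to1 .
\]
This is impossible, because $0<|X(t_k)|\le ft_k$ and $t_k$ decays geometrically.

\textbf{Step 4}: \emph{Conclusion.}

Minimize $z(t)$ over all limit paths and all $t\in Z$. By rescaling and compactness, some path attains the minimum at $t=1$. Suppose that $z(1)<1$. A run ending at $1$ would be falling, contrary to Step~3. So points of $Z$ approach $1$ from the left. But either $x(1)<F_1$ and $y$ is strictly increasing near $1$, or $x(1)>F_2$ and $z$ is strictly increasing near $1$. By \eqref{eq:Z}, these points have $z<z(1)$ in both cases, a contradiction.

Hence $z=1$ on $Z$ for every limit path. Since $Z$ is unbounded, Step~2 gives $\sigma\equiv\sigma^*$. \hfill\IEEEQED

\end{document}
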